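# Transition Equivalence of Causal Diagrams with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize when two causal diagrams with hidden variables generate exactly the same sequences of distributions under a given sequence of local mechanism changes. Hidden variables may have any number of children and states, and the changes may occur at hidden as well as observed variables. We require only that each confounded component be either covered by the changes, or free of hidden changes and of directed paths between variables with a common hidden parent. We show that, after two graphical reductions, the criterion of Tian and Pearl applies as though the remaining hidden variables were observed. The resulting test runs in polynomial time.

## 1 Introduction

Without hidden variables, a static distribution determines a causal diagram at best up to its skeleton and v-structures [Verma and Pearl, 1990]. [Tian and Pearl, 2001] showed that a sequence of mechanism changes adds precisely the parents of the changed variables. [Hauser and Bühlmann, 2012] and [Yang et al., 2018] obtained related criteria for experiments with several targets.

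With hidden variables, much of the literature compares diagrams by the independences and invariances they imply [Ali et al., 2009, Kocaoglu et al., 2019, Jaber et al., 2020, Hou et al., 2026]. Diagrams that agree in this sense may still generate different data, because hidden variables impose further equalities and inequalities. Exact equivalence has been characterized for linear non-Gaussian models [Dai et al., 2026]. For unrestricted discrete models it was posed as an open problem in [Evans, 2023], and the static classification of [Ansanelli et al., 2025] is complete for three observed variables and partial for four. At the other extreme, [Ansanelli et al., 2024] settled the case in which every subset of the observed variables is intervened upon.

We give an exact criterion for a prescribed, possibly empty, sequence of changes. It contains the theorem of Tian and Pearl, and it applies in particular to:

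- every ancestral diagram, with hidden variables of any number of children, under every sequence of observed changes;
- every diagram, once each hidden mechanism has changed;
- every diagram, once the confounded observed variables have changed often enough. One change each suffices when hidden variables have two children.

These cases may be mixed within one diagram.

The reductions we use are built from known rules: the edge-adding rule of [Henson et al., 2014], and the face-splitting rules of [Evans, 2016] and [Ansanelli et al., 2025]. Our contribution is the proof that they are complete. The proof borrows two devices, holding variables constant [Evans, 2016] and locating a common cause through perfect correlation [Fritz, 2012, Steudel and Ay, 2015].

## 2 Hidden Variables and Mechanism Change

A *diagram* $G$ is a DAG over a set $V$ of observed variables and a set of hidden variables. Hidden variables are taken to be roots, since any other hidden variable can be replaced by its response function [Evans, 2016].

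The set of children of a hidden variable is its *block*. An *arrow* is an edge between observed variables. Unless qualified, "parent" means observed parent, and $Pa(v)$ denotes the parents of $v$. Two distinct variables in a common block are *siblings*. Two variables are *adjacent* if they are siblings or are joined by an arrow. A variable with a hidden parent is *confounded*, and the sibling relation connects the confounded variables into *c-components* [Tian and Pearl, 2002].

A *model* assigns a finite domain and a conditional probability table to every variable. Let $F=(x_1,\ldots,x_k)$ be a sequence of *focal* variables, observed or hidden.

**Definition 1 (Transition Equivalence)** *A sequence $(P^0,\ldots,P^k)$ of distributions over $V$ is compatible with $G$ if it is generated by models $M^0,\ldots,M^k$ of $G$, where $M^j$ differs from $M^{j-1}$ at most in the table of $x_j$. Two diagrams are $F$-transition equivalent if the same sequences are compatible with both, for all finite domains of $V$.*

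Diagrams under comparison share $V$ and the names in $F$, but a focal hidden variable need not have the same children in both. A non-focal hidden variable can be merged away if it has fewer than two children or if its block lies within another block. We always do so, and we name the remaining non-focal hidden variables by their blocks.

**Theorem 1 (Tian and Pearl, 2001, Theorem 3)** *Two fully observed DAGs are $F$-transition equivalent exactly when they agree in skeleton, in v-structures, and in the parents of every focal variable.*

We use only the sufficiency of these conditions, which needs no positivity assumption. By [Chickering, 1995], the edges on which the two DAGs differ can be reversed one at a time, each edge $x\to y$ satisfying $Pa(y)=Pa(x)\cup\{x\}$ when reversed. Neither end is focal, so Bayes' rule rewrites two tables that never change.

A *stretch* of $F$ is a run of consecutive entries. A block with $r\ge2$ members is *swept* if, for each ordering $v_1,\ldots,v_r$ of its members, some stretch consisting of observed variables contains $v_1,\ldots,v_{r-1}$ as a subsequence. All members of a swept block are focal, and for $r=2$ nothing more is required. In general, $r-1$ consecutive passes over the observed focal variables suffice.

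**Definition 2 (Admissibility)** *A c-component is covered if each of its hidden variables is focal or has a swept block. It is unordered if none of its hidden variables is focal and no directed path of the diagram joins two siblings in it. A diagram is admissible for $F$ if each c-component is covered or unordered.*

We write models in functional form. Each observed $v$ *outputs* a function of its parents' outputs and of its *sources* $L_v$, which are its hidden parents and a private noise variable. All sources are finite and mutually independent. A change at an observed variable replaces its function and leaves the sources alone.

## 3 Reducing Causal Diagrams

### 3.1 Reproduction and rivalry

**Definition 3 (Reproduction)** *The set $R(d)$ of variables reproduced by $d$ is the smallest set that contains $z$ whenever $z$ is a non-focal sibling of $d$, every hidden parent of $z$ is a hidden parent of $d$, and $Pa(z)\subseteq Pa(d)\cup R(d)$. Siblings $x,y$ are rivals, written $x\sim y$, if neither reproduces the other.*

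**Lemma 1** *Allowing $d$ to read the outputs of $R(d)$ creates no new compatible sequences.*

*Proof:* Move the private noise of each $z\in R(d)$ into one of its hidden parents. The functions of these variables never change, so $d$ can recompute their outputs in topological order. □

Our reductions preserve a property slightly weaker than being unordered. Call a c-component *plain* if it has no focal hidden variable, no arrow joins two siblings in it, and $x\in R(y)$ whenever $x$ is an ancestor of its sibling $y$. Let $\preceq$ be the reflexive and transitive relation generated by all arrows $x\to y$ and by all relations $x\in R(y)$ within plain components.

**Lemma 2** *If $x\to y$, then $y\not\preceq x$. Moreover, within a plain component:*

*(a) if $x\preceq y$ and $x,y$ are siblings, then $x\in R(y)$, so rivals are incomparable;*

*(b) if $x\in R(y)$ and $x\sim x'$, then $x'\sim y$ or $x'\in R(y)$.*

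*Proof:* In a plain component, $x\in R(y)$ and $y\in R(w)$ imply $x=w$ or $x\in R(w)$. This follows from Definition 3 by induction on $x$ in topological order, noting that $w$ is not a parent of its sibling $x$. Also, $x\to y$ and $y\in R(w)$ imply $x\to w$ or $x\in R(w)$. Hence $x\preceq y$ means that $x\in\{w\}\cup R(w)$ for some $w$ that is $y$ or an ancestor of $y$.

If $x\to y$ and $y\preceq x$, acyclicity thus gives a directed path from some $w$ to $y\in R(w)$. No vertex of this path is a parent of $w$. Going backwards, all its vertices lie in $R(w)$, which is impossible for $w$ itself.

For (a), a block containing $x$ and $y$ also contains $w$. So $w=y$ or $w\in R(y)$, and in either case $x\in R(y)$. For (b), a block containing $x$ and $x'$ contains $y$, so $x'$ and $y$ are siblings, and $y\in R(x')$ would give $x\preceq x'$. □

### 3.2 Two reductions

**Deletion.** Delete an arrow $z\to d$ if $z\in R(d)$.

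**Splitting.** Let $C$ be a connected component of the relation $\sim$ inside a plain c-component. Let $D$ be the set of variables outside $C$ that have a sibling in $C$. If $D\ne\emptyset$ and $C\subseteq R(d)$ for every $d\in D$, replace each block $B$ that meets $C$ by $B\cap C$, add the block $D$, and add all arrows from $C$ to $D$.

A *reduced form* of an admissible diagram is obtained by applying these operations until neither applies.

**Lemma 3** *A reduced form is computable in polynomial time and is $F$-transition equivalent to the original diagram. Each of its c-components is covered or plain, and each plain component is connected by $\sim$.*

*Proof:* A deletion leaves $R(d)$ unchanged, so it preserves equivalence by Lemma 1. It occurs only in a covered component, and it leaves plain components plain.

Consider a split. Every block meeting $C$ has the form $(B\cap C)\cup D$. By Lemma 2, no directed path leads from $D$ to $C$, so the result is acyclic.

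We claim that $x\in R(y)$ remains true as long as $x,y$ remain siblings.

- If $y\notin C\cup D$, then $R(y)$ avoids $C\cup D$ and is unaffected.
- If $y\in D$, the members of $C$ become parents of $y$. By induction, $y$ still reproduces $R(y)\setminus C$.
- If $y\in C$ and $R(y)\subseteq C$, the claim is immediate. If instead $y$ reproduces a member of $D$, then $c\preceq y$ for all $c\in C$. So $C=\{y\}$, and $y$ retains no sibling.

Every new ancestor relation was already a $\preceq$ relation, and the new arrows join non-siblings. With Lemma 2(a), the claim shows that plainness is preserved.

The old diagram simulates the new one by Lemma 1. Conversely, take a sequence of old models, and let $\lambda$ denote the hidden parents of $C$. Write

$$P(\lambda)\prod_{c\in C}P(c\mid pa_c,\lambda)=Q(\omega)\,Q(\lambda\mid\omega),\qquad(1)$$

where $\omega$ is a configuration of $C$ and its parents, and $Q(\omega)$ is the sum of the left side over $\lambda$. Neither factor is affected by the changes.

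In the new diagram, let $C$ keep its tables and its hidden parents, which contributes $Q(\omega)$. Let the hidden parent of $D$ hold one draw from $Q(\lambda\mid\omega)$ for each $\omega$, chosen arbitrarily if $Q(\omega)=0$. By the claim and Lemma 1, each member of $D$ can read the actual $\omega$. It uses the corresponding draw in place of $\lambda$. By Eq. (1), every distribution in the sequence is unchanged.

Each split lowers the number of sibling pairs and adds at most one block, and each deletion removes an arrow of a covered component. This gives the time bound.

Finally, suppose that a plain component is not connected by $\sim$. Among its $\sim$-components, choose $C$ with the set $\{z: z\preceq c\text{ for some }c\in C\}$ smallest. Let $d\notin C$ be a sibling of $c\in C$, so that one of them reproduces the other.

Suppose $d\in R(c)$. By Lemma 2(b), the $\sim$-component $C'$ of $d$ lies in $R(c)$. By minimality, $c\preceq d'$ for some $d'\in C'$. Then $d'$ lies above all of $C'$ and has no rival, so $d'=d$. Thus $c\in R(d)$ in either case. Lemma 2(b) now gives $C\subseteq R(d)$ for every such $d$, and a split applies. □

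## 4 Distinguishing Diagrams by Their Distributions

Three conventions will be used. First, equivalent diagrams are also equivalent relative to every stretch of $F$, since a sequence can be padded by repeating its first and last distributions. In particular, they have the same single distributions and the same pairs for each focal variable.

Second, variables not mentioned in a construction output $0$. In any model generating that construction, these constants can be substituted and their outgoing arrows ignored.

Third, a model can be enlarged by independent sources and extra output components that the old mechanisms ignore. Two constructions can therefore be run side by side.

We also use the following consequence of independence: a quantity that is a function of each of several sets of sources is a function of their intersection.

### 4.1 Elementary tests

Let $\sigma(v)$ be the set of focal variables among $v$ and its hidden parents. Call $v$ *driven* if $\sigma(v)\neq\emptyset$.

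**Lemma 4** *Two $F$-transition equivalent diagrams agree on:*

*(a) which pairs are adjacent;*

*(b) whether $c$ is a parent of at least one of $a,b$, when $a,b$ are nonadjacent and both are adjacent to $c$;*

*(c) the sets $\sigma(v)$;*

*(d) which variables are reached from $z$ by directed paths within a set $S\ni z$, provided that some $x\in\sigma(z)$ belongs to $\sigma(v)$ for no other $v\in S$.*

*Proof:* (a) Two variables can output a common fair bit, with all others constant, exactly when they are adjacent.

(b) If $c\to a$, then $b$ and $c$ can share a fair bit and $a$ can copy it. If $c$ is a parent of neither, then $a$ and $b$ are independent whenever all variables outside the triple are constant.

(c) With all other observed variables constant, a change at a hidden $x$ can alter the distribution of $v$ exactly when $v$ is a child of $x$.

(d) With constants outside $S$, a change at $x$ can switch $z$ from $0$ to $1$, and this value can be copied along any path in $S$. The distribution of any other member of $S$ cannot change. □

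The next test adapts the common-bit argument of [Ansanelli et al., 2024] to successive changes.

**Lemma 5** *Let $G$ and $H$ be $F$-transition equivalent, and let $B$ be a block of $G$ with at least two members. If $B$ is swept, or if $H$ has no arrow within $B$, then $B$ lies in a block of $H$.*

*Proof:* Let all members of $B$ output a common fair bit. If $H$ has no arrow within $B$, this bit is a function of $L_v$ in $H$ for each $v\in B$. These sets must therefore have a common source.

If $B$ is swept, list it as $v_1,\ldots,v_r$ in a topological order of $H$, and take the corresponding stretch. Put $t_0=0$, and let $t_j$ be the first change at $v_j$ after $t_{j-1}$. In $G$, let $v_j$ output the common bit before time $t_j$ and $0$ from then on, and let $v_r$ always output the bit.

In models of $H$ generating this sequence, let $Z_j$ be the event that the function of $v_j$ at time $t_{j-1}$ returns $0$ when all its parents are $0$. This event depends only on $L_{v_j}$. It has probability $1/2$, because those parents are indeed $0$ at that time.

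At time $t_j-1$, the functions of $v_j$ and $v_{j+1}$ are those defining $Z_j$ and $Z_{j+1}$. On $Z_j$, both variables output $0$, and so do all parents of $v_{j+1}$. Hence $Z_j\subseteq Z_{j+1}$, and all the events coincide. Again the sets $L_{v_j}$ have a common source. □

### 4.2 Looking up a table

We say that $v$ *guesses* a quantity with error $\epsilon$ if some function of $L_v$ and of the outputs of $Pa(v)$ equals that quantity with probability at least $1-\epsilon$.

Suppose that $q$ and $v$ both know a large random table, while a third variable outputs one entry and shares no source with $v$. Then $q$ must obtain that entry differently from the other entries, and so it can tell which entry was selected.

**Lemma 6** *In a given model, let $\xi$ be a random variable with at most $d$ values, and let $J$ be a function of $\xi$. Let $T=(T_j)$ be indexed by the values of $J$, be independent of $\xi$, and have independent entries uniform on $\{1,\ldots,N\}$. Suppose that:*

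*(i) the output of $q$ includes $T$, and that of $z$ includes $T_J$;*

*(ii) the parents of $q$ and of $z$ output functions of $\xi$, and the parents of $v$ output functions of $(\xi,T_J)$;*

*(iii) $L_z\cap L_v=\emptyset$.*

*If $v$ guesses $T$ with error $\epsilon$, then $q$ guesses $J$ with error $\epsilon+2d^3N^{-1/3}$.*

*Proof:* Put $C=L_q\cap L_v$, $A=L_q\setminus L_v$ and $\delta=N^{-1/3}$. Write $T=f(\xi,A,C)$ and $T_J=h(\xi,L_z)$, and let $g(\xi,T_J,L_v)$ be the guess of $v$. Define

$$\mathcal L(a)=\{t:\ P(f_j(x,a,C)=t)\ge\delta\text{ for some }x,j\}.$$

This list has at most $d^2/\delta$ elements. Let $q$ guess the first $j$ with $T_j\in\mathcal L(A)$.

Since $C$ is independent of $(A,L_z)$, we have

$$P(T_J\notin\mathcal L(A))\le\sum_xP\big(f_{J(x)}(x,A,C)=h(x,L_z)\notin\mathcal L(A)\big)\le d\delta.\qquad(2)$$

Now fix $x$ and $j\ne J(x)$. Consider the event that $\xi=x$, that $T_j\in\mathcal L(A)$, and that $v$ guesses correctly. Put

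$$\alpha_{yt}=P(h(x,L_z)=y,\ t\in\mathcal L(A)),\qquad\beta_{yt}=P(g_j(x,y,L_v)=t).$$

The part of the event on which $(T_J,T_j)=(y,t)$ has probability at most $N^{-2}$. It also has probability at most $\alpha_{yt}\beta_{yt}$, because $(A,L_z)$ is independent of $L_v$. We have $\sum\alpha_{yt}\le d^2/\delta$ and $\sum\beta_{yt}=N$. By the Cauchy–Schwarz inequality, the whole event has probability at most

$$\frac1N\sum_{y,t}\sqrt{\alpha_{yt}\beta_{yt}}\le\frac d{\sqrt{\delta N}}=d\delta.\qquad(3)$$

Adding $\epsilon$, the bound (2), and at most $d^2$ bounds (3) proves the lemma. □

### 4.3 Trails

In this subsection we work in a plain component of a reduced diagram.

**Definition 4 (Trail)** *A trail is a sequence of ordered pairs of rivals $(p_0,s_0),\ldots,(p_m,s_m)$, together with an anchor. Each step is of one of two kinds:*

- *Copy: $p_{i+1}\to p_i$ and $s_{i+1}=s_i$.*
- *Lookup: $p_{i+1}\to s_i$ and $s_{i+1}\notin Pa(s_i)$; some block contains $p_i,p_{i+1},s_{i+1}$; and either $s_{i+1}=p_i$ or $p_{i+1}\in R(p_i)$.*

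*Writing $(u,s)$ for the last pair, the anchor is one of the following:*

- *A0: the variable $u$ itself, if it is focal.*
- *A1: a parent $z$ of $u$ that is neither a parent nor a sibling of $s$.*
- *A2: a minimal set $Z$, disjoint from $Pa(s)$, such that $Z\cup\{u\}$ lies in a block and $Z\cup\{u,s\}$ does not.*

**Lemma 7** *Every ordered pair of rivals starts a trail. In every trail,*

$$l\le i\ \text{ and }\ (p_l\preceq w\text{ or }s_l\preceq w)\quad\Longrightarrow\quad w\notin Pa(p_i)\cup Pa(s_i).\qquad(4)$$

*Proof:* For each member of a pair, the next pair has a member $\preceq$ it. Under the premise of (4), some member of pair $i$ is therefore $\preceq w$. By Lemma 2, $w$ is a parent neither of that member nor of its rival. This proves (4). It also shows that $p_{i+1}$ occurs in no earlier pair, so steps cannot continue forever.

It remains to find a step from a pair $(p,s)$ that has no anchor. Here $p$ is non-focal and $p\notin R(s)$, which leaves two cases.

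Suppose $p$ has a parent $z\notin Pa(s)\cup R(s)$. Since A1 fails, $z$ is a sibling of $s$. Also $s\notin R(z)$, for otherwise $s\preceq p$. So $(z,s)$ gives a copy step.

Otherwise some block contains $p$ but not $s$. Since A2 fails and blocks are maximal, every such block meets $Pa(s)$. Let $A$ be the set of parents of $s$ lying in such blocks, and note that $p\notin A$.

If some $z\in A$ is outside $R(p)$, then $z\sim p$, because $p\in R(z)$ would give $p\preceq s$. So $(z,p)$ gives a lookup step.

If $A\subseteq R(p)$, follow a path of rivals from $A$ to $p$, which exists by Lemma 3. It contains rivals $z\in A$ and $q\notin A$. Their common block contains $p$, since $z\in R(p)$, and omits $s$, since $z\to s$. Hence $q\notin Pa(s)$, and $(z,q)$ gives a lookup step. □

We attach *keys* $K_m,\ldots,K_0$ to a trail.

- $K_m$ is a fair bit, output by the anchor variables.
- At a copy step, $K_i=K_{i+1}$.
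- At a lookup step, $K_i$ is a new independent table, indexed by the values of $K_{i+1}$, with independent entries uniform on $\{1,\ldots,N_i\}$. The variable $s_{i+1}$ outputs $K_i$, and $p_{i+1}$ outputs the entry $K_i[K_{i+1}]$.
- Every $p_i$ outputs $K_i$. A variable with several duties outputs their tuple.

We choose $N_i$ so that $2d_i^3N_i^{-1/3}<1/(2m)$, where $d_i$ is the number of values of $(K_{i+1},\ldots,K_m)$. Call the resulting distribution $W$. For an anchor A0, we instead let $W$ be the pair of distributions with $K_m=0$ and $K_m=1$, related by a change at $u$.

In all cases $W$ is compatible with the diagram. The bit originates at the anchor or in its common block with $u$, and each table originates in the block named in its step.

Let $W^+$ be obtained from $W$ by having $s_0$ output $K_0$ as well. If the first step is a lookup, we also allow any set $E$ of descendants of $p_0$ to output $K_0$. Call a trail *proper* if it contains a lookup or if $s_0$ is a parent of no anchor variable.

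**Lemma 8** *For a proper trail, $W^+$ is not compatible with the diagram.*

*Proof:* Suppose that it is. For an anchor A0, combine the two models by letting a private fair coin of $u$ select its function. We then have a single model in which the keys have the joint distribution described above.

The variable $s_0$ guesses $K_0$ without error. A copy step changes neither the guesser nor the key. At a lookup step, apply Lemma 6 with

$$\xi=(K_{i+1},\ldots,K_m),\quad J=K_{i+1},\quad T=K_i,\quad(q,z,v)=(s_{i+1},p_{i+1},s_i).$$

By (4), no parent of $q$ or $z$ belongs to $E$ or to a pair of index at most $i+1$. These parents therefore output functions of $\xi$. Similarly, by (4) and $q\notin Pa(v)$, the parents of $v$ output functions of $(\xi,T_J)$. Condition (iii) holds because $z\to v$ in a plain component.

It follows that $s$ guesses $K_m$ with error less than $1/2$. By (4) and the definition of an anchor, all parents of $s$ are constant. We obtain a contradiction by showing that $K_m$ is independent of $L_s$.

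For A0, $K_m$ is the private coin. For A1, all parents of $z$ are constant by (4), so $K_m$ is a function of $L_z$, which is disjoint from $L_s$.

For A2, minimality implies that no $z\in Z$ reproduces $u$ or $s$, since such a $z$ could be dropped. In particular, $u\not\preceq z$ for all $z\in Z$.

Suppose first that every $z\in Z$ is a sibling of $s$. Then also $s\not\preceq z$. Every member of a pair or of $E$ lies above $u$ or $s$, and there are no arrows within a block. Hence all parents of the members of $Z\cup\{u\}$ are constant. So $K_m$ is a function of their common hidden parents, none of which belongs to $L_s$.

Otherwise $Z=\{z\}$ by minimality, with $z$ not a sibling of $s$. Let $A$ be the set of ancestors of $z$ in the subgraph of nonconstant observed variables, and let $X_A$ denote their outputs. The set $A$ contains neither $u$ nor a descendant of $u$. If the trail has a lookup, $X_A$ is therefore a function of the tables alone. If it has none, properness gives $A=\emptyset$. In both cases $X_A$ is independent of $K_m$.

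Let $\Lambda$ consist of the sources of $z$ and of $A\cap R(z)$. All hidden variables in $\Lambda$ are parents of $z$. By plainness, no member of $A\setminus R(z)$ has a source in $\Lambda$, and neither does $s$. Each event $X_A=x$ is thus the intersection of an event depending on $\Lambda$ and an event depending on the other sources. So $\Lambda$ and $L_s$ are independent given $X_A$. The bit $K_m$, being output by $z$, is a function of $(X_A,\Lambda)$. As it is independent of $X_A$, it is independent of $L_s$. □

An improper trail can be *turned* into a proper one. It consists of copy steps $u\to\cdots\to p_0$, all with second member $s$, and by (4) its anchor is of type A2, with $s\to z$ for some $z\in Z$. As above $u\not\preceq z$, and $z\preceq u$ would give $s\preceq u$. Hence $u\sim z$, and the passage from $(u,z)$ to $(s,u)$ is a lookup step. The turned trail consists of this step followed by any trail from $(s,u)$.

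## 5 Indistinguishability in the Presence of Hidden Variables

**Theorem 2 (Transition Equivalence with Hidden Variables)** *Two diagrams admissible for $F$ are $F$-transition equivalent if and only if their reduced forms, regarded as DAGs over observed and hidden variables together, have the same vertices, skeleton and v-structures, and the same parents for every focal variable. This can be decided in polynomial time.*

*Proof:* Sufficiency follows from Lemma 3 and Theorem 1, by summing out the hidden variables. The time bound follows from Lemma 3.

For necessity, let $G$ and $H$ be equivalent reduced forms. By Lemma 4 they have the same adjacent pairs, the same sets $\sigma(v)$, and hence the same blocks for focal hidden variables. Every member of a covered component is driven, and its non-focal members have only focal hidden parents. Each step below also holds with $G$ and $H$ exchanged.

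**Step 1. If $a$ is driven and $a\to b$ in $G$, then $a\to b$ in $H$.**

If $\sigma(a)\not\subseteq\sigma(b)$, apply Lemma 4(d) to $\{a,b\}$. Otherwise, call a variable a *candidate* if, in $G$, it is a non-focal sibling of $b$ whose hidden parents are all parents of $b$. Then $a$ is a candidate, and $a\notin R(b)$ because $G$ is reduced.

A candidate outside $R(b)$ has a parent outside $Pa(b)\cup R(b)$. Going backwards from $a$, we find a path

$$z=v_0\to v_1\to\cdots\to v_{n-1}=a\to v_n=b$$

whose interior vertices are candidates, on which only $a$ is a parent of $b$, and where $z$ is not a candidate. Take a shortest such path, with vertex set $S$. Then $G$ has no other arrow within $S$. For $i\ge1$, $v_i$ has a focal hidden parent and $\sigma(v_i)\subseteq\sigma(b)$.

Within each subset of $S$ containing $z$, the same variables are reached from $z$ in both diagrams. If $z$ is driven, then $\sigma(z)\not\subseteq\sigma(b)$, and this is Lemma 4(d). If $z$ is not driven, it has no sibling in $S$ in either diagram, since the other members lie in covered components. It also has no parent in $S$ in either diagram, by the first case of this step. With constants outside the subset, a variable can then be dependent on $z$ exactly when it is reached from $z$.

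Consequently $H$ has a path from $z$ to $v_i$ within $\{v_0,\ldots,v_i\}$, and this path must use every vertex of that set. By induction and acyclicity it is $v_0\to\cdots\to v_i$. In particular, $a\to b$ in $H$.

**Step 2. If $a$ is not driven and $a\sim b$ in $H$, then $a\sim b$ in $G$.**

Suppose that $a\to b$ or $a\in R(b)$ in $G$, so that $b$ can read $a$ there. Take a trail from $(a,b)$ in $H$. Its $W$ is compatible with $H$, hence with $G$. So is $W^+$, since $b$ can copy $K_0$ from $a$ in $G$. By Lemma 8, the trail is improper.

Turn the trail, so that it passes from $(u,z)$ to $(b,u)$. Let $W'$ belong to the part starting at $(b,u)$, and let $E$ consist of the vertices after $u$ on the path $u\to\cdots\to a$. In $H$, and hence in $G$, the variables $\{z,u\}\cup E$ can output a common table. Run this construction beside $W'$ in $G$. Let $b$ read the table from $a$ and output the entry selected by its own key. This generates $W^+$ for the turned trail, contrary to Lemma 8.

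We must also exclude $b\to a$ and $b\in R(a)$ in $G$. If $b$ is not driven, the same argument applies. If $b$ is driven, it is focal, since it lies in a plain component of $H$. Then Step 1 excludes the arrow, and Definition 3 excludes reproduction. As $a$ and $b$ are adjacent in $G$, they are rivals.

**Step 3. If $a$ is confounded in $G$ and $a\to y$ in $G$, then $a\to y$ in $H$.**

Fix $y$, and call a variable *discrepant* if it is a parent of $y$ in $G$ but not in $H$. By Step 1, a discrepant variable is not driven. Suppose that $a$ is confounded in $G$ and discrepant, and let $a'\sim a$. By Step 2, this rivalry holds in both diagrams. We show that $a'$ is discrepant.

By Lemma 4(b), $a'$ and $y$ are adjacent. Since $a$ and $y$ are not rivals in $G$, they are not rivals in $H$. Thus in $H$ one of the following holds:

$$y\to a,\qquad a\in R(y),\qquad y\in R(a).\qquad(5)$$

Suppose that $a'\sim y$ in $G$. The passage from $(a',y)$ to $(a,a')$ is then a lookup step in $G$. Continue it by a trail from $(a,a')$, whose $W$ is compatible with both diagrams. In $H$, the variables $a'$ and $y$ can output a common table that $a$ can read:

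- In the first case of (5), $a'$ and $y$ are adjacent, and $a$ reads $y$.
- In the second, a block containing $a,a'$ also contains $y$.
- In the third, $y$ is not driven, so $a'\sim y$ in $H$ by Step 2. A block containing $a',y$ also contains $a$.

So $W^+$ for the whole trail is compatible with $H$, hence with $G$, contrary to Lemma 8.

Therefore $a'$ and $y$ are not rivals in $G$. There we cannot have $y\preceq a'$, which would give $a\preceq a'$. Nor can we have $a'\in R(y)$, which would make $a$ and $y$ siblings. Hence $a'\to y$ in $G$.

If $a'\to y$ also held in $H$, the first and third cases of (5) would give $a'\preceq a$, and the second would make $a'$ and $y$ siblings. So $a'$ is discrepant.

It follows that the whole $\sim$-component $D$ of $a$ is discrepant. By Step 2 and Lemma 3, $D$ is a c-component of both diagrams, and $y\notin D$. Thus every member of $D$ is a parent of $y$ in $G$ and a child of $y$ in $H$.

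Take a proper trail of $H$ in $D$, with $E=\emptyset$. Its anchor is not A0, since $D$ has no focal member. Suppose that it is A1, with $z\notin D$. Then $z$ and $s$ are nonadjacent by (4), so $z\ne y$. Apply Lemma 4(b) three times:

- The triple $z,u,s$ gives $z\to u$ in $G$.
- The triple $z,u,y$ shows that $z$ and $y$ are adjacent.
- The triple $z,y,s$ gives a contradiction, since $y\to s$ in $H$, whereas $z$ and $s$ are ancestors of $y$ in $G$.

So $W^+$ is a single distribution, constant outside $D$. In $H$, let $y$ draw a complete outcome of $W^+$, and let each member of $D$ copy its own part. The resulting distribution is compatible with $G$. In $G$, $y$ has no child in $D$, so making $y$ constant generates $W^+$. Then $W^+$ is compatible with $H$, contrary to Lemma 8.

**Step 4. The reduced forms satisfy the criterion.**

A confounded variable that is not driven has a rival, by Lemma 3. By Step 2, the set $X$ of driven or confounded variables is therefore the same in both diagrams. By Steps 1 and 3, so are the arrows leaving members of $X$.

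The block of a non-focal hidden variable is swept or contains no arrow. By Lemma 5, it lies in a block of the other diagram. Since such blocks are maximal and the focal blocks agree, the diagrams have the same hidden variables with the same children.

As the adjacent pairs agree, the skeletons agree. The diagrams can differ only in the direction of arrows with both ends outside $X$, so focal variables have the same parents. In a v-structure containing such an arrow, both tails are observed and one is unconfounded. The tails are therefore nonadjacent, and Lemma 4(b) shows that the v-structure occurs in both diagrams. □

### 5.1 Examples and consequences

Without hidden variables, no reduction applies, and Theorem 2 is Theorem 1. If all observed variables are focal, again no reduction applies, and equivalent admissible diagrams are identical.

Consider the arrows $x\to a$, $x'\to b$, $x\to d$, $x'\to d$ with the block $\{a,b,d\}$. If only $x$, $x'$ and $d$ change, then $a\sim b$ and $d$ reproduces both. A split gives an equivalent diagram with the block $\{a,b\}$ and the added arrows $a\to d\leftarrow b$. One change at $a$ or $b$ separates the two diagrams.

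Next, consider $z\to x\to y$ with a hidden parent of $x$ and $y$, with and without the arrow $z\to y$. For $F=(z,x,y)$, the two diagrams imply the same conditional independences and invariances, but Theorem 2 separates them. If instead only the hidden variable changes and $z\to y$ is present, then $y$ reproduces $x$, and the arrow $x\to y$ cannot be detected.

The zero probabilities in our constructions are inessential. For fixed observed domains, Carathéodory's theorem bounds the number of states needed for each hidden variable between two of its changes, as in [Rosset et al., 2018]. The set of compatible sequences is therefore compact. A separating sequence remains separating after a small perturbation that makes all tables positive and every change nontrivial.

### 5.2 Limitations of the criterion

Admissibility cannot simply be dropped. Let $F$ be empty, take a complete DAG on three variables, and give each pair a hidden parent. No variable reproduces another, so no reduction applies. Yet this diagram generates every distribution, as does the DAG alone.

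Our separating distributions may also require large observed domains. For fixed small domains the criterion remains sufficient, but we have not shown it to be necessary.

## 6 Conclusion

For admissible diagrams, deletion, splitting and the edge reversals of the fully observed theory account for all indistinguishability under mechanism changes. Every hidden variable that survives reduction is determined, with all its children, by the set of compatible sequences. The main case left open is that of uncovered components containing a directed path between siblings.
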